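# Mean-difference classification of data with nested subclasses: Sharp lower bounds on null accuracy and a bias that can be negative

Claude

*Autonomous unpublished manuscript*

## Abstract

When subclasses are nested within two classes, trial-wise cross-validation need not give an expected correct classification rate (CCR) of 50% under the null hypothesis. Jamalabadi et al. derived a formula for this bias and concluded that subclasses inflate accuracy. Here we determine how far that conclusion extends for their mean-difference classifier and their additive model, with $K$ subclasses per class. For Gaussian data it holds in every dimension and for all covariance matrices. Their formula, corrected for a finite number of trials and evaluated at the smallest intraclass correlation over directions, is the best possible lower bound. Without normality the conclusion holds for one feature but fails for two. If the subclass effects and the noise in the two halves of the data are independent of one another and each exchangeable across subclasses, the infimum of the expected null accuracy over all distributions, dimensions and trial numbers is exactly
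$$\frac12-\frac1{4K}\left(\frac{4^K}{\binom{2K}{K}}-1\right).$$
With independent, identically distributed (i.i.d.) noise, this value can be approached to within $1/(4K)$, which gives accuracies below 40% for $K=4$. If the subclass effects are i.i.d. as well, the largest downward bias is asymptotic to $\frac14\sqrt{\pi/K}$.

## Author summary

Trials from the same subject, run or stimulus resemble each other. A classifier that meets the same groups during training and testing is therefore expected to score above chance, even when the experimental conditions do not differ. We prove that this is right for a standard linear classifier when the data are Gaussian. We also construct data in which rare artefacts, equally likely in every trial, make the same classifier score systematically below chance. Under an additive model we calculate how large this reversal can be.

## Introduction

Multivariate pattern analysis tests for a difference between two classes by comparing cross-validated accuracy with its distribution under the null hypothesis. Jamalabadi et al. [1] showed that this distribution shifts when each class consists of $K$ subclasses that contribute trials to both training and test sets. For a classifier that projects on the difference of the class means, and Gaussian data with intraclass correlation (ICC) $\rho$, they obtained
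$$CCR=1-\frac1\pi\arctan\sqrt{2\left(\frac K\rho-1\right)}.\tag{1}$$
Eq 1 is exact for one feature and many trials per subclass. It exceeds 50%, increases with $\rho$ and decreases with $K$. Other work on clustered data has also concentrated on optimistic bias [2, 3].

Accuracy below chance has been traced to different causes. Null distributions can be skewed although their mean is 50% [4]. The mean can be lowered by unbalanced folds [5], by counterbalanced designs [6] or by confound regression [7], and certain geometries of the labelled data produce anti-learning [8]. Worst-case analyses have addressed the tails of leave-pair-out scores [9] and learning from one example per class [10]. To our knowledge, it has not been established whether nested subclasses can lower expected accuracy when folds are balanced and labels carry no information, or by how much.

We use the multilevel model of [1] with equal class centroids. There are $n=2K$ subclasses, with labels $x_j=+1$ for $j\le K$ and $x_j=-1$ otherwise. Each supplies $2N$ trials
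$$y_{jk}=S_j+\epsilon_{jk}\in\mathbb R^d .$$
We distinguish three null models, each containing the previous one.

- **Model I (independent).** The subclass effects $S_j$ are i.i.d., the noise vectors $\epsilon_{jk}$ are i.i.d., and the two families are independent.
- **Model R (random assignment).** As in Model I, except that $(S_1,\dots,S_n)$ need only be exchangeable. This covers fixed centroids that are assigned to the classes at random.
- **Model E (exchangeable).** The subclass effects, the noise for $k\le N$ and the noise for $k>N$ are three independent arrays. The law of each is invariant under permutations of $j$.

In split-half cross-validation, the trials with $k\le N$ are used for training and the others for testing, and then the roles are reversed. Let $m_j$ be the training mean of subclass $j$, let $\bar m$ be the average of the $m_j$, and put $w=\sum_jx_jm_j$. A test trial $y$ receives the label
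$$\operatorname{sgn}\langle y-\bar m,\Omega w\rangle .\tag{2}$$
Ties are decided by a fair coin, and we set $\operatorname{sgn}0=0$ in calculations. The classifier analyzed in [1] has $\Omega=I$. Our lower bounds allow any positive definite $\Omega$ that is fixed or computed from the training residuals $y_{jk}-m_j$, as in noise normalization. Our examples use $\Omega=I$. Throughout, $CCR$ denotes the *expected* proportion of correct test labels.

In the present paper, we find the exact lower limit of $CCR$ twice, once for Gaussian data and once without restrictions on the shape of the distributions. The two limits lie on opposite sides of 50%.

## Results

### Example: Below-chance accuracy with two features

Take four subclasses with centroids
$$z_1=(1,0),\quad z_2=(2,2),\quad z_3=(2,3),\quad z_4=(2,7),$$
and assign two to each class at random. Independently, each trial is displaced by the artefact $(-17.5,-30)$ with probability $0.1$. There is no other noise. This is an instance of Model R.

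As $N$ grows, $\bar m$ tends to the origin, and the artefacts cancel from $w$. Calling the class of $z_4$ positive, we obtain three equally likely cases.

| Positive class | $w$ | Scores of $z_1,z_2,z_3,z_4$ | Clean trials correct |
|---|---|---|---|
| $z_3,z_4$ | $(1,8)$ | $1,\ 18,\ 26,\ 58$ | 2 of 4 |
| $z_2,z_4$ | $(1,6)$ | $1,\ 14,\ 20,\ 44$ | 2 of 4 |
| $z_1,z_4$ | $(-1,2)$ | $-1,\ 2,\ 4,\ 12$ | 1 of 4 |

All artefact trials have negative scores, so half of them are labelled correctly. Hence $CCR\to0.9\cdot\frac5{12}+0.1\cdot\frac12=42.5\%$. With the same noise and no subclass effects, $CCR$ would be exactly 50%.

### Theory 1: The lowest accuracy for Gaussian data

Let $\Sigma_S$ and $\Sigma_W$ be the covariance matrices of the subclass effects and the noise. We write $A\succeq B$ if $A-B$ is positive semidefinite. The condition
$$\Sigma_S\succeq\rho\,(\Sigma_S+\Sigma_W)\tag{3}$$
says that every nonconstant linear combination of features has ICC at least $\rho$. It always holds with $\rho=0$.

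**Theorem 1.** *In Model I, let the subclass effects and the noise be Gaussian, with $\Sigma_S\ne0$. Then $CCR>1/2$. If Eq 3 holds for some $\rho\in[0,1]$, then for all $K$, $N$ and $d$,*
$$CCR\ \ge\ \frac12+\frac{\arcsin\tau}{\pi},\qquad 
\tau=\frac{\rho}{\sqrt{\left(\rho+\frac{1-\rho}N\right)\left(2K-\rho+\frac{1-\rho}N\right)}}.\tag{4}$$
*Equality holds for $d=1$ when the ICC equals $\rho$.*

Proof: see Materials and methods, Appendix A.

As $N\to\infty$ we have $\tau^2\to\rho/(2K-\rho)$, and the bound becomes Eq 1. The formula of [1] is thus the minimum over all multivariate Gaussian models that satisfy Eq 3.

The matrices $\Sigma_S$ and $\Sigma_W$ need not commute, so the problem does not separate into independent features. The proof instead matches each negative eigenvalue of the classification margin, viewed as a quadratic form, with a sufficiently large positive one.

### Theory 2: The lowest accuracy without normality

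Define
$$F_K=\frac12-\frac1{4K}\left(\frac{4^K}{\binom{2K}K}-1\right)=\frac12-\frac14\sqrt{\frac\pi K}+O(1/K).\tag{5}$$

**Theorem 2.** *Fix $K\ge1$, and take infima over $d$, $N$ and all distributions in the stated model.*

*(a) In Model E, $CCR\ge F_K$. If $d=1$, then $CCR\ge1/2$.*

*(b) In Model E, $\inf CCR=F_K$.*

*(c) In Model R, $F_K\le\inf CCR\le F_K+\frac1{4K}$.*

Proof: see Materials and methods, Appendices B and C.

No moment assumptions are needed. The bound comes from ranking the subclasses by the distance of their test points from the training mean. Along this ranking, the labels form a random walk that ends at zero. The largest possible loss of accuracy is the expected maximum of this walk divided by $2K$.

**Table 1. Limits of expected null accuracy, in percent.**

| $K$ | 2 | 4 | 6 | 10 | 50 |
|---|---|---|---|---|---|
| Gaussian minimum ($\rho=0.2$, $N\to\infty$) | 57.4 | 55.1 | 54.2 | 53.2 | 51.4 |
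| Approached in Model R | 41.7 | 39.6 | 39.9 | 40.8 | 44.7 |
| Infimum in Model E | 29.2 | 33.4 | 35.7 | 38.3 | 44.2 |

### Theory 3: Negative bias with independent subclasses

The constructions behind Theorem 2 draw the centroids without replacement. This dependence is not the cause of the negative bias.

**Theorem 3.** *Consider Model I.*

*(a) For every $c<\sqrt\pi/4$, there are $d$, $N$ and distributions with finite variances, none depending on $K$, such that $CCR\le\frac12-c/\sqrt K$ for all large $K$. The same examples satisfy this inequality for linear discriminant analysis (LDA) with the pooled within-class covariance. Consequently, for the classifier in Eq 2,*
$$\lim_{K\to\infty}\sqrt K\left(\tfrac12-\inf CCR\right)=\frac{\sqrt\pi}4 .$$

*(b) For $d=2$ and every $N$, there is a model with Gaussian subclass effects in which $CCR<1/2$ for all large $K$. There is also such a model with Gaussian noise. In each case the other component is Gaussian apart from symmetric outliers, whose probability can be chosen arbitrarily small.*

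Proof: see Materials and methods, Appendix D.

Part (b) shows that neither normality assumption in Theorem 1 can be dropped. For large $K$, the downward bias in part (a) approaches $0.443/\sqrt K$. This is almost twice the largest upward bias that Eq 1 allows, about $0.225/\sqrt K$.

In all of these examples, accuracy tends to 50% as $K\to\infty$, and it equals 50% when the subclass effects are scaled to zero. Outside the Gaussian family, accuracy therefore need not decrease with $K$ or increase with subclass variance.

### Application 1: The number of subclasses needed for a small bias

Suppose that Gaussian data satisfy Eq 3 and that $N\to\infty$. By Theorem 1, a bias of at most $\beta\in(0,1/2)$ requires
$$K\ge\frac\rho2\left(1+\frac1{\sin^2\pi\beta}\right).$$
For $\rho=0.2$, keeping the bias within one percentage point requires at least 102 subclasses per class. Linear maps preserve Eq 3. No fixed feature selection, spatial filter or whitening can relax this requirement, unless it removes all variance.

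### Application 2: Interpreting null distributions centered below 50%

A null distribution centered below 50% does not by itself indicate an error in the analysis. An expected null accuracy below $F_K$, however, rules out Model E for the classifier in Eq 2.

One possible cause is noise whose law depends on the subclass. Let $e_1,\dots,e_n$ be orthonormal. Let a trial of subclass $j$ equal $-e_j$ with probability $1-\delta$, and $(2/\delta-1)e_j$ otherwise. Its mean is $e_j$, so for large $N$ the frequent trials have scores close to $-x_j$. Thus $CCR\to\delta$, which can be arbitrarily small.

## Discussion

The inflation of accuracy described in [1] holds for all Gaussian covariance structures, and Eq 1 gives its exact minimum in the limit of many trials. For other distributions, sharing subclasses between training and test sets can harm the classifier. The mechanism in our examples is that rare large values determine the training means but are absent from most test trials. With one feature this cannot push accuracy below chance. With two it can.

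These findings support the advice of [1] to obtain null distributions by permuting whole subclasses. A test based on all $\binom{2K}K$ assignments is valid in Model E whatever the sign of the bias. Subtracting the bias predicted by Eq 1 could, in contrast, correct in the wrong direction.

Our results have three limitations. First, the lower bounds do not cover support vector machines or LDA with the pooled covariance, although Theorem 3 shows that the latter can be biased downward too. Second, the infimum over all distributions is exact at finite $K$ only in Model E. It is known to within $1/(4K)$ in Model R and to leading order in Model I. Third, the extremal examples use widely separated scales. They show what the model permits, and we do not claim that recorded brain signals come close to them.

## Materials and methods

Each lower bound is proved for one fold. The same argument applies to the other fold, and hence to their average.

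### Appendix A: Theorem 1

Gaussian residuals are independent of the subclass effects, the training means and the test trials. We may therefore condition on $\Omega$ and multiply the data by $\Omega^{1/2}$. This preserves the assumptions, so take $\Omega=I$. We may also assume $\rho<1$, since the case $\rho=1$ follows by continuity of the bound.

**Step 1: The margin as a quadratic form.** A test trial $y$ from subclass $j$ has margin $\langle U,V\rangle$, where $U=x_jw$ and $V=y-\bar m$. The vector $(U,V)$ is centered Gaussian with covariance $P_S\otimes\Sigma_S+P_W\otimes\Sigma_W$, where
$$P_S=\begin{pmatrix}n&1\\1&1-\frac1n\end{pmatrix},\qquad P_W=\begin{pmatrix}\frac nN&0\\0&1+\frac1{nN}\end{pmatrix}.$$
Put $\Sigma_0=\Sigma_W/(1-\rho)$ and $\Sigma'=\Sigma_S-\rho\Sigma_0$. Eq 3 gives $\Sigma'\succeq0$. The covariance equals
$$P_0\otimes\Sigma_0+P_S\otimes\Sigma',\qquad P_0=\rho P_S+(1-\rho)P_W .$$

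Multiply $U$ and $V$ by positive constants so that the positive definite matrix $P_0$ has unit diagonal. Its off-diagonal entry is then $\tau<1$. Write the rescaled $P_S$ as $\begin{pmatrix}\alpha&\gamma\\\gamma&\beta\end{pmatrix}$. We have $\gamma>0$, $\tau=\rho\gamma$, $\rho\alpha\le1$ and $\rho\beta\le1$. Define
$$Y_1=\frac{U+V}{\sqrt{2(1+\tau)}},\qquad Y_2=\frac{U-V}{\sqrt{2(1-\tau)}},\qquad\kappa=\frac{1+\tau}{1-\tau}\ge1 .$$
The margin is a positive multiple of $Q=\kappa|Y_1|^2-|Y_2|^2$. The covariance of $(Y_1,Y_2)$ is $\Gamma=I_2\otimes\Sigma_0+P\otimes\Sigma'$, where $P\succeq0$ and
$$P_{11}-P_{22}=\frac{\alpha+\beta+2\gamma}{2(1+\tau)}-\frac{\alpha+\beta-2\gamma}{2(1-\tau)}=\frac{\gamma\,(2-\rho\alpha-\rho\beta)}{1-\tau^2}\ge0.\tag{6}$$

**Step 2: A matrix comparison.** For $s>0$, let $R_1(s)$ and $R_2(s)$ be the diagonal $d\times d$ blocks of $(\Gamma+sI)^{-1}$. Put $M_l(s)=R_l(s)^{-1}-sI$.

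Let $p_1\ge p_2$ be the eigenvalues of $P$, and let $v$ be the squared first coordinate of a unit eigenvector for $p_1$. Diagonalizing $P$ gives $P_{11}-P_{22}=(2v-1)(p_1-p_2)$ and
$$R_2(s)-R_1(s)=(2v-1)\left[(\Sigma_0+p_2\Sigma'+sI)^{-1}-(\Sigma_0+p_1\Sigma'+sI)^{-1}\right].$$
Inversion reverses the order of positive definite matrices. By Eq 6, it follows that $R_2(s)\succeq R_1(s)$, and hence $M_1(s)\succeq M_2(s)$.

The Schur complement formula gives $M_1(s)=\Gamma_{11}-\Gamma_{12}(\Gamma_{22}+sI)^{-1}\Gamma_{21}$, which increases with $s$. For every $t>0$ we therefore have
$$M_1(\kappa t)\succeq M_1(t/\kappa)\succeq M_2(t/\kappa).\tag{7}$$

**Step 3: Counting eigenvalues.** We use the matrix form of the Birman–Schwinger principle. If $D$ is positive definite, then $BB^T-D$ has as many positive eigenvalues as $B^TD^{-1}B$ has eigenvalues above 1. To see this, apply Sylvester's law of inertia with $D^{-1/2}$, and use that $CC^T$ and $C^TC$ have the same nonzero eigenvalues.

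Let $H=\Gamma^{1/2}\operatorname{diag}(\kappa I,-I)\,\Gamma^{1/2}$, and let $E_1,E_2$ be the two block columns of $I_{2d}$. Then
$$H-\kappa tI=(\kappa+1)\Gamma^{1/2}E_1E_1^T\Gamma^{1/2}-(\Gamma+\kappa tI),$$
$$-H-tI=(\kappa+1)\Gamma^{1/2}E_2E_2^T\Gamma^{1/2}-\kappa\left(\Gamma+\tfrac t\kappa I\right).$$
The corresponding matrices $B^TD^{-1}B$ are
$$(\kappa+1)\big(I-\kappa tR_1(\kappa t)\big)\quad\text{and}\quad\left(1+\tfrac1\kappa\right)\left(I-\tfrac t\kappa R_2(t/\kappa)\right).$$
Their eigenvalues above 1 correspond to the eigenvalues above $t$ of $M_1(\kappa t)$ and $M_2(t/\kappa)$, respectively. By Eq 7, $H$ has at least as many eigenvalues above $\kappa t$ as below $-t$.

List the positive eigenvalues of $H$ as $a_1\ge a_2\ge\cdots$ and the magnitudes of its negative eigenvalues as $b_1\ge b_2\ge\cdots$. Pad both lists with zeros to length $d$. Since $t>0$ was arbitrary, $a_k\ge\kappa b_k$ for every $k$. Also, $\mathbb E\langle U,V\rangle$ is a positive multiple of $\operatorname{tr}\Sigma_S$, so $\sum a_k>\sum b_k$ and $a_1>0$.

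**Step 4: Reduction to one feature.** With independent standard normal variables $g_k,g_k'$, we can represent $Q$ as
$$Q=\sum_k(a_kg_k^2-b_kg_k'^2)\ \ge\ Q_0:=\sum_ka_k(g_k^2-g_k'^2/\kappa).$$
The variable $Q_0$ is a positive multiple of $\sum a_ku_kv_k$, where the $(u_k,v_k)$ are independent standard bivariate normal pairs with correlation $\tau$. Conditioning on the $u_k$ gives
$$\Pr(Q_0>0)=\mathbb E\,\Phi\left(\frac\tau{\sqrt{1-\tau^2}}\cdot\frac{\sum a_ku_k^2}{\sqrt{\sum a_k^2u_k^2}}\right),$$
where $\Phi$ is the standard normal distribution function. Now
$$\Big(\sum a_ku_k^2\Big)^2\ge a_1u_1^2\sum a_ku_k^2\ge u_1^2\sum a_k^2u_k^2 .$$
Hence
$$\Pr(Q_0>0)\ge\mathbb E\,\Phi\left(\frac{\tau|u_1|}{\sqrt{1-\tau^2}}\right)=\Pr(u_1v_1>0)=\frac12+\frac{\arcsin\tau}\pi$$
by Sheppard's formula. This proves Eq 4. If $d=1$ and the ICC is $\rho$, then $(U,V)$ itself has correlation $\tau$, so equality holds.

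For strict inflation, apply the argument with $\rho=0$. Then $\kappa=1$ and $\Pr(Q_0>0)=1/2$. Since some $a_k>b_k$, the set $\{Q_0<0<Q\}$ is open and nonempty, so it has positive probability. ∎

### Appendix B: Theorem 2(a)

**Step 1: Conditioning.** In Model E, a randomly chosen test trial of subclass $j$ can be represented as $S_j+\epsilon$. Here $\epsilon$ is independent of the subclass effects and the training noise, and its law does not depend on $j$. By linearity of expectation we may use the same $\epsilon$ for all subclasses:
$$CCR-\frac12=\frac1{2n}\,\mathbb E\sum_jx_j\operatorname{sgn}\langle S_j+\epsilon-\bar m,\Omega w\rangle .$$
By exchangeability, we may generate the $S_j$ by drawing $s_1,\dots,s_n$ from their joint law and applying an independent uniform permutation. Condition on the $s_r$, on $\epsilon$ and on all training noise. This fixes $\bar m$ and $\Omega$. It also fixes $\xi=\sum_jx_j\eta_j$, where $\eta_j$ is the mean training noise of subclass $j$.

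Let $X_r$ be the label received by $s_r$. The vector $X$ is uniform on the sign vectors with sum zero. Put $z_r=s_r+\epsilon-\bar m$. Since $\sum X_r=0$, we have $w=\sum X_rz_r+\xi$. After multiplying the $z_r$ and $\xi$ by $\Omega^{1/2}$, the conditional accuracy is
$$\frac12+\frac1{2n}\sum_{r=1}^n\mathbb E[X_rf_r(X)],\qquad f_r(X)=\operatorname{sgn}\Big(\sum_j\langle z_r,z_j\rangle X_j+\langle z_r,\xi\rangle\Big).\tag{8}$$

**Step 2: Ranking by length.** For any $f(X)=\operatorname{sgn}(c_0+\sum c_jX_j)$,
$$c_r\ge c_j\quad\Longrightarrow\quad\mathbb E[X_rf]\ge\mathbb E[X_jf].\tag{9}$$
Indeed, changing $(X_r,X_j)$ from $(-1,1)$ to $(1,-1)$ preserves probability and cannot decrease $f$. This is the familiar ordering of the Chow parameters of a threshold function [11], here for balanced sign vectors.

Number the vectors so that $|z_1|\le\dots\le|z_n|$, and put $T_r=X_1+\dots+X_r$. For $j\le r$, the Cauchy–Schwarz inequality gives $\langle z_r,z_j\rangle\le\langle z_r,z_r\rangle$. Averaging Eq 9 over $j\le r$ yields
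$$\mathbb E[X_rf_r]\ \ge\ \frac{\mathbb E[T_rf_r]}r\ \ge\ -\frac{\mathbb E|T_r|}r.\tag{10}$$

**Step 3: Summation.** We use Kac's identity for the expected maximum of partial sums [12], and recall its proof. Let $M_r=\max(0,T_1,\dots,T_r)$. The increment $M_r-M_{r-1}$ vanishes unless $T_r>0$. On that event, $M_r=X_1+M'_{r-1}$, where $M'_{r-1}$ is formed in the same way from $X_2,\dots,X_r$. By exchangeability, $M'_{r-1}$ and $M_{r-1}$ have the same expectation on this event. Since $T_r$ is symmetric,
$$\mathbb E[M_r-M_{r-1}]=\mathbb E[X_1\mathbf 1_{T_r>0}]=\frac{\mathbb E|T_r|}{2r}.$$
The reflection principle gives $\Pr(M_n\ge h)=\binom{2K}{K+h}\big/\binom{2K}K$ for $1\le h\le K$. Therefore
$$\sum_{r=1}^n\frac{\mathbb E|T_r|}r=2\,\mathbb EM_n=\frac{4^K}{\binom{2K}K}-1.\tag{11}$$
Eqs 8, 10 and 11 prove $CCR\ge F_K$.

**Step 4: One feature.** If $d=1$, then $f_r=\operatorname{sgn}(z_r)f$, with $f=\operatorname{sgn}(\sum z_jX_j+\xi)$. The numbers $\mathbb E[X_rf]$ sum to zero and, by Eq 9, are ordered like the $z_r$. Chebyshev's sum inequality gives $\sum_r\operatorname{sgn}(z_r)\,\mathbb E[X_rf]\ge0$. Thus $CCR\ge1/2$. ∎

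### Appendix C: Theorem 2(b) and (c)

**Step 1: The extremal centroids.** For $L\ge2$, $\lambda>1$ and $\theta\in\{1,3/2\}$, define vectors in $\mathbb R^{L-1}$ by
$$z_r=\sum_{l<r}\lambda^le_l+\lambda^{r-1}e_r\quad(r<L),\qquad z_L=\theta\sum_{l<L}\lambda^le_l .$$
Let $\bar z$ be their average. As $\lambda\to\infty$, for $r<L$,
$$\frac{\langle z_r,z_j\rangle}{\lambda^{2r-1}}\to\begin{cases}0,&j\le r,\\1,&r<j<L,\\\theta,&j=L,\end{cases}\qquad\text{and}\qquad\frac{\langle z_L,z_j\rangle}{|z_L|^2}\to\mathbf 1_{j=L}.\tag{12}$$

Take $L=n$, $\theta=3/2$ and a sufficiently large fixed $\lambda$. With $\xi=0$, no score in Eq 8 vanishes, and
$$f_r=\operatorname{sgn}(-T_r+X_n/2)\quad(r<n),\qquad f_n=X_n .$$
For $r<n$, the function $f_r$ is symmetric in $X_1,\dots,X_r$ and satisfies $T_rf_r=-|T_r|$. Both inequalities in Eq 10 are therefore equalities. For $r=n$ the lower bound is $0$, whereas $\mathbb E[X_nf_n]=1$. The value of Eq 8 is thus $F_K+1/(4K)$.

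**Step 2: Model R.** Let the subclass effects be a uniform permutation of the $z_r$. Let each noise vector equal $-\bar z/\delta$ with probability $\delta$, and zero otherwise. As $N\to\infty$, every $\eta_j$ tends to $-\bar z$ in probability, so $\bar m\to0$ and $\xi\to0$.

Because the limiting scores are nonzero, the accuracy on noise-free test trials tends to $F_K+1/(4K)$. The other trials contribute at most $\delta$. Letting $\delta\to0$ and using part (a) proves (c).

**Step 3: Model E.** Add a new coordinate with unit vector $e$, and replace $z_n$ by $z_n+e$, updating $\bar z$ accordingly. Again let the subclass effects be a uniform permutation of the $z_r$.

Independently for each half of the data, draw $J$ uniformly from $\{1,\dots,n\}$ and put
$$\eta_j=-\bar z+\Lambda\left(\mathbf 1_{j=J}-\tfrac1n\right)e .$$
In that half, give one trial of subclass $j$ the noise $N\eta_j$, and give the others no noise. This is an instance of Model E, with $\bar m=0$ and $\xi=\Lambda x_Je$.

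For $r<n$ we have $\langle z_r,e\rangle=0$, so $f_r$ is unchanged. For large $\Lambda$ we have $f_n=x_J$, which is independent of $X$. Equality now holds in Eq 10 for every $r$, so the accuracy on noise-free test trials is exactly $F_K$. Hence $CCR\le F_K+1/N$, which proves (b). ∎

### Appendix D: Theorem 3

We first calculate the leading term of the bias for general distributions.

**Lemma.** *In Model I, fix $d$, $N$ and the distributions, with zero means and finite variances. Let $Z=S+\epsilon$ be one trial. Assume that $\Pr(Z=0)=0$ and that $A=\Sigma_S+\Sigma_W/N$ is positive definite. Then*
$$\lim_{K\to\infty}\sqrt K\left(CCR-\tfrac12\right)=\frac{\mathcal B}{2\sqrt\pi},\qquad\mathcal B=\mathbb E\,\frac{\langle S,Z\rangle}{\sqrt{Z^TAZ}}.\tag{13}$$
*Here $\Omega$ may be any function of the training data that converges in probability to a positive multiple of $I$.*

**Proof.** Let $Z_j$ be a test trial of subclass $j$. For $h_{b,u}(z)=\operatorname{sgn}\langle z-b,u\rangle$, put
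$$\nu_n(h)=n^{-1/2}\sum_jx_jh(Z_j),\qquad W_n=n^{-1/2}w .$$
Then $2\sqrt n\,(CCR-\frac12)=\mathbb E\,\nu_n(h_{\bar m,\Omega W_n})$.

The process $\nu_n$ is a normalized difference of two independent empirical processes, and each $h_{b,u}$ is a difference of two half-space indicators. Half-spaces form a Vapnik–Chervonenkis class. Their empirical process therefore converges weakly, in the supremum norm, to a Gaussian process with $L^2$-continuous paths, and its supremum has bounded second moment [13, Sections 2.5, 2.6 and 2.14].

Together with the central limit theorem, this gives $(\nu_n,W_n)\Rightarrow(G,W)$. The limit is centered and jointly Gaussian, with
$$\operatorname{Cov}W=A,\qquad\operatorname{Cov}(G(h),W)=\mathbb E[h(Z)S].$$
Since $\Pr(Z=0)=0$, Fubini's theorem gives $\Pr(\langle Z,u\rangle=0)=0$ for Lebesgue-almost every $u$. For each such $u$, the map $(b,u')\mapsto h_{b,u'}$ is $L^2$-continuous at $(0,u)$. Moreover, $\bar m\to0$ in probability and $W$ has a density. The continuous mapping theorem and uniform integrability now give
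$$\mathbb E\,\nu_n(h_{\bar m,\Omega W_n})\to\mathbb E\,G(h_{0,W}).$$
The process $G(h)-\mathbb E[h(Z)S]^TA^{-1}W$ is centered and independent of $W$. With $(S,Z)$ independent of $W$, the limit is therefore
$$\mathbb E\left[S^TA^{-1}W\operatorname{sgn}\langle Z,W\rangle\right]=\sqrt{2/\pi}\;\mathcal B,$$
because $\mathbb E[W\operatorname{sgn}\langle z,W\rangle]=\sqrt{2/\pi}\,Az/\sqrt{z^TAz}$. Substituting $n=2K$ proves Eq 13. ∎

**Proof of (a).** Take the vectors of Appendix C with $\theta=1$, and let $S$ be uniform on $z_1-\bar z,\dots,z_L-\bar z$. Let $\epsilon=\bar z$ with probability $1-\delta$. Otherwise, draw $\epsilon$ from a nondegenerate Gaussian law with mean $-\bar z(1-\delta)/\delta$.

Choose the covariance of this Gaussian law so that $\Sigma_S+\Sigma_W$ is a multiple of $I$, which is possible for every sufficiently large multiple. The pooled covariance converges to $\Sigma_S+\Sigma_W$ as $K\to\infty$. The lemma thus applies both to $\Omega=I$ and to pooled-covariance LDA.

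Each value of $S$ has probability $1/L$, so $\langle S,z\rangle^2\le L\,z^TAz$ for every $z$. The Gaussian draws therefore contribute at most $\delta\sqrt L$ to $\mathcal B$ in absolute value. Letting $N\to\infty$ and then $\delta\to0$ gives
$$\mathcal B\to\frac1L\sum_{r=1}^L\frac{\langle z_r,z_r\rangle-\operatorname{mean}_j\langle z_r,z_j\rangle}{\operatorname{sd}_j\langle z_r,z_j\rangle},$$
where the mean and standard deviation refer to a uniform index $j$. By Eq 12, as $\lambda\to\infty$ this tends to
$$\frac{\sqrt{L-1}}L-\frac1L\sum_{r=1}^{L-1}\sqrt{\frac{L-r}r}.$$
As $L\to\infty$, the last expression tends to $-\int_0^1\sqrt{(1-u)/u}\,du=-\pi/2$.

Choosing $L$, $\lambda$, $\delta$ and $N$ in this order, we can therefore ensure $\mathcal B<-2\sqrt\pi\,c$. Eq 13 gives the stated inequality for all large $K$. Theorem 2(a) and Eq 5 supply the matching bound on the infimum. ∎

**Proof of (b).** Let $a,b$ be independent standard normal variables, and start from $S^0=a(1,1)$ and $\epsilon^0=b(1,2)$. Let $O$ be an independent outlier that equals $\pm R\delta^{-1/2}e_1$ with probability $\delta/2$ each, and zero otherwise. Either add $O$ to $S^0$, or add $\sqrt N\,O$ to $\epsilon^0$. In both cases $A=A_0+R^2e_1e_1^T$, where $A_0$ is positive definite and does not depend on $R$ or $\delta$.

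The integrand in Eq 13 is bounded in absolute value by $(S^TA^{-1}S)^{1/2}$, whose second moment is $\operatorname{tr}(A^{-1}\Sigma_S)\le2$. By the Cauchy–Schwarz inequality, the event $O\ne0$ contributes at most $\sqrt{2\delta}$ to $\mathcal B$.

Put $Z^0=S^0+\epsilon^0$, $u=a+b$ and $q=(Z^0)^TA_0Z^0$. Since $\langle S^0,Z^0\rangle=3au-a^2$,
$$\mathcal B\le(1-\delta)D(R)+\sqrt{2\delta},\qquad D(R)=\mathbb E\,\frac{3au-a^2}{\sqrt{R^2u^2+q}} .$$
Furthermore,
$$R\,D(R)\le3\,\mathbb E|a|-\mathbb E\,\frac{a^2}{\sqrt{u^2+q/R^2}} .$$
By monotone convergence, the last expectation tends to $\mathbb E[a^2/|u|]$ as $R\to\infty$. This is infinite, because $\mathbb E[a^2\mid u]\ge1/2$ and $u$ is Gaussian.

Fix $R$ with $D(R)<0$. Then $\mathcal B<0$ for every sufficiently small $\delta>0$. For each such $\delta$, Eq 13 gives $CCR<1/2$ for all large $K$. ∎
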